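# The price of variable elimination in concave programming for sparse approximation with random dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced dimension Frank–Wolfe algorithm for concave zero-norm minimization permanently discards every variable that becomes zero. We determine the cost of this rule for the problem $\min\{\|x\|_0:\|Ax-b\|^2\le\delta\}$. Here $A$ is an $m\times n$ standard Gaussian matrix, $b$ is a unit vector independent of $A$, $\delta\in(0,1)$ is fixed, and both $L=\ln(n/m)$ and $m/L$ are large. In units of $m/(2L)$, the sparsest solution has asymptotically $\ln(1/\delta)$ non-zero components.

Consider a method that solves a fixed number $r$ of adaptively weighted $\ell_1$ problems, sees only the columns they select and $m$ columns chosen in advance, and then prunes these columns in any way. We prove that it needs asymptotically $r(\delta^{-1/r}-1)$ components in the same units, and that this value is attained. The reduced dimension algorithm with unitary stepsize, from a start that depends on at most $m$ preselected columns, is covered by $r=1$. For every strictly increasing smooth concave penalty, it therefore misses the optimum by an asymptotic factor of at least $(1/\delta-1)/\ln(1/\delta)$, even with exponentially many such starts.

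**Keywords:** zero-norm; concave programming; Frank–Wolfe method; reweighted $\ell_1$ minimization; lower bounds

## 1. Introduction

We study the sparse approximation problem

$$\min_{x\in R^n}\|x\|_0\quad\text{s.t.}\quad\|Ax-b\|^2\le\delta,\tag{1}$$

in which a signal $b\in R^m$ must be represented, up to a tolerance $\delta$, by few columns $a_i$ of a dictionary $A\in R^{m\times n}$.

A standard heuristic replaces the zero-norm by a separable concave function and applies the Frank–Wolfe (FW) method [8,12]. For (1), this is reweighted $\ell_1$ minimization [4]. Rinaldi [11] proposed a reduced dimension version for convex constraints, called FW-RDUS when the stepsize is unitary, in which a variable that becomes zero is never used again. On random instances of (1), it found much sparser solutions than $\ell_1$ minimization. That paper names irreversible elimination as a drawback, reports that it matters little in practice, and suggests random multistart. Its theory concerns stationarity and leaves open how sparse the solutions can be.

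We answer this question for highly overcomplete random dictionaries. Throughout, $A$ has independent $N(0,1)$ entries, $b$ is a unit vector independent of $A$, and $\delta\in(0,1)$ is fixed. Put

$$L=\ln\frac nm,\qquad \nu=\frac m{2L},\qquad \sigma_r(\delta)=r(\delta^{-1/r}-1).$$

For fixed $r$ and $\varepsilon>0$, the following statements hold, up to an error $\varepsilon\nu$ and with probability $1-e^{-cm}$, once $L$ and $m/L$ are large. This includes $n=m^\gamma$ with $\gamma>1$, and any sufficiently large constant ratio $n/m$.

1. Every method based on $r$ weighted $\ell_1$ problems and arbitrary pruning, as defined in Section 2, returns at least $\sigma_r(\delta)\nu$ non-zero components. One such method attains this value. The optimum of (1) is $\ln(1/\delta)\nu$.
2. FW-RDUS returns at least $(1/\delta-1)\nu$ components, for every strictly increasing smooth concave penalty. The start may depend on at most $m$ preselected columns, and exponentially many such starts do not help.
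3. FW-RDUS, started from the $\ell_1$ problem and followed by deletion of redundant columns, returns $(1/\delta-1)\nu$ components. The $\ell_1$ solution itself has more than any fixed multiple of $\nu$.

The value of the optimum is a rate-distortion fact that we do not claim as new; see Akçakaya and Tarokh [1] for the converse. Venkataramanan, Sarkar and Tatikonda [14] reach the rate-distortion limit by a greedy encoder with a growing number of stages. Our upper bound borrows their use of a fresh group of columns at each stage.

The work closest to our lower bound is by Nakanishi-Ohno et al. [9]. Using the non-rigorous replica method, they found that the unweighted Lasso, even followed by least squares on its support, needs a much larger dictionary than exhaustive search to reach a small error. Our bound is rigorous, has the exact constant, and allows arbitrary weights, several adaptive rounds and the best subset of the selected columns. We know of no earlier bound of this kind. The guarantees for reweighting in [7,10] and the limits on Lasso selection in [13] concern a different task, the recovery of a planted vector.

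The idea of the proof is as follows. Apart from a negligible part, the new columns selected by a weighted $\ell_1$ problem are biased in a single direction and are nearly orthogonal in all others. Adding $s\nu$ of them can then divide the squared residual by at most $1+s$. The difficulty is that this direction depends on the whole matrix.

Section 2 defines the class of methods. Section 3 shows that the direction is approximately determined by few columns. Section 4 proves the lower bound, and Section 5 proves that it is attained. Section 6 discusses the scope of the results. Standard estimates are collected in the appendix.

## 2. Concave formulations and methods with $r$ rounds

The concave formulation of (1) is

$$\min_{x,y}\ \sum_i h(y_i)\quad\text{s.t.}\quad\|Ax-b\|^2\le\delta,\quad -y\le x\le y,\tag{2}$$

where $h$ is concave and continuously differentiable on $[0,\infty)$, with $h'>0$. This covers the four penalties of [11] for all their parameter values. The FW subproblem at $(x,y)$ is

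$$\min_x\ \sum_i w_i|x_i|\quad\text{s.t.}\quad\|Ax-b\|^2\le\delta,\tag{3}$$

with $w_i=h'(y_i)$. With unitary stepsize, the next iterate is a solution $x$ of (3), together with $y=|x|$. FW-RDUS also keeps at zero all components that are already zero.

For $w\in(0,\infty)^n$, the dual of (3) is

$$\max_z\ D(z):=b^Tz-\sqrt\delta\,\|z\|\quad\text{s.t.}\quad|a_i^Tz|\le w_i,\quad i=1,\dots,n.\tag{4}$$

Almost surely $A$ has rank $m$, so both problems have solutions and a common value $\Phi>0$.

On a convex neighbourhood of the origin, $D$ has at most one maximizer. Indeed, the maximum is positive, two maximizers must be positive multiples of each other by the triangle inequality, and $D$ is homogeneous.

Let $v$ solve (4), and put $u=v/\|v\|$. By complementarity, every solution $x$ of (3) satisfies

$$b-Ax=\sqrt\delta\,u,\qquad \operatorname{supp}x\subseteq S(w):=\{i:|a_i^Tv|=w_i\}.\tag{5}$$

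We write $A_T$ for the submatrix with columns in $T$.

### 2.1 *Method with $r$ rounds*

The method knows $b$ and may use a random seed independent of $A$.

1. Choose a set $U_0$ of at most $m$ indices, and read $A_{U_0}$.
2. For $t=1,\dots,r$, choose $w^t\in(0,\infty)^n$ as any measurable function of the *record* $\mathcal R_{t-1}=(U_0,\dots,U_{t-1},A_{U_{t-1}})$. Set $U_t=U_{t-1}\cup S(w^t)$, and read $A_{U_t}$.
3. Return any feasible point of (1) supported in $U_r$. This step may use unlimited computation.

By (5), the solution set of the $t$-th problem can be computed from $\mathcal R_t$.

Call a start $(x^0,y^0)$ for (2) *admissible* if $y^0$ is positive and is a function of $b$, the seed and $A_{U_0}$. For example, one may solve $Ax^0=b$ on $m$ random columns and add any random positive vector to $|x^0|$ to obtain $y^0$. Some restriction on the start is needed, since one could otherwise start at an optimum.

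From an admissible start, every iterate of FW-RDUS after the initial point is supported in $S(w^1)$. Thus FW-RDUS is a method with one round. If elimination is postponed until $r$ unitary FW steps have been taken, and ties are broken using only the record, we obtain a method with $r$ rounds.

### 2.2 *Conventions*

We condition on $b$ and on the seed. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cm}$ whenever $\min\{L,m/L\}\ge L_0$. The constants $c,L_0>0$ depend only on parameters declared fixed, including $\delta$ and $r$, and never on the method. Terms $o(\cdot)$ refer to $\min\{L,m/L\}\to\infty$ and are uniform in the method and the record.

We fix $K\ge1$, put $k=\lfloor K\nu\rfloor$, and define

$$d(T)=\operatorname{dist}^2(b,\operatorname{range}A_T),\qquad Q(s)=\Pr(|N(0,1)|>s),\qquad B=2rmL.$$

A set $T$ supports a feasible point if and only if $d(T)\le\delta$. We write $\Pi_Z$ for the orthogonal projection onto a subspace $Z$.

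## 3. Weighted $\ell_1$ problems: a stability result

Let $v^t$ solve (4) for the weights $w^t$. We first describe what the record reveals. Part (iii) below uses the counting argument familiar from random sampling in optimization [3,5].

**Proposition 1.** *For every method with $r$ rounds, the following hold.*

(i) *The vectors $v^1,\dots,v^t$ are functions of $\mathcal R_t$. Given $\mathcal R_t$, the columns outside $U_t$ are independent, and $a_i$ is standard Gaussian conditioned on $|a_i^Tv^s|<w_i^s$ for all $s\le t$.*

(ii) *Almost surely $|U_t\setminus U_{t-1}|\le m$. For deterministic weights $w$, problem (3) almost surely has a unique solution, and its support is $S(w)$.*

(iii) *W.o.p., $\sum_iQ(w_i^t/\|v^t\|)\le B$ for all $t\le r$.*

*Proof.* (i) Let $v(w,U)$ maximize $D$ subject only to the constraints indexed by $U$, when such a maximizer exists. Inactive constraints of a convex problem can be dropped. So, for $U\supseteq U_{t-1}$, we have $U_t=U$ exactly when $v(w^t,U)$ exists, makes the constraints in $U\setminus U_{t-1}$ active, and satisfies those outside $U$ strictly. In that case $v^t=v(w^t,U)$.

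Fix a chain $U_0\subseteq\dots\subseteq U_t$. By induction, the event that the method produces this chain is the intersection of an event depending only on $A_{U_t}$ with the events

$$|a_i^Tv^s|<w_i^s\qquad(s\le t,\ i\notin U_t),\tag{6}$$

where $v^s$ and $w^s$ are computed from $A_{U_t}$. This proves (i).

(ii) Problem (3) has a basic solution, whose support $I$ has at most $m$ elements. By weak duality, $v^t=v(w^t,I)$. For fixed $I$ and $i\notin I\cup U_{t-1}$, the column $a_i$ has a density given $\mathcal R_{t-1}$ and $A_I$. Its constraint is therefore active at $v(w^t,I)$ with probability zero. Hence $S(w^t)\setminus U_{t-1}\subseteq I$ almost surely.

For deterministic weights, take $t=1$ and $U_0=\emptyset$. Then $S(w)=I$, and (5) determines $x$ because $A_I$ is injective.

(iii) There are at most $(en/m)^{rm}=e^{rm(L+1)}$ chains of a given length with increments of size at most $m$. Fix a chain and $A_{U_t}$ for which the sum in (iii) exceeds $B$. Since $|U_t|\le(r+1)m$, the events (6) have joint probability at most $e^{-B+(r+1)m}$. A union bound completes the proof. ∎

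We now fix a round $t$ and write $w,v,u,U$ for $w^t,v^t,v^t/\|v^t\|,U_{t-1}$. Put $Y=\operatorname{span}(v^1,\dots,v^{t-1})$. Given $\mathcal R_{t-1}$, the columns outside $U$ are independent and *$Y$-conditioned* in the sense of the appendix.

Define $\rho>0$ and thresholds $\tau_i$ by

$$\tau_i=w_i/\rho,\qquad\sum_iQ(\tau_i)=B.$$

They exist because $B<n$, and they depend only on $\mathcal R_{t-1}$. Proposition 1(iii) shows that w.o.p.

$$\|v\|\le\rho,\qquad\text{and hence}\qquad|a_i^Tu|\ge\tau_i\ \text{ for all }i\in S(w).\tag{7}$$

Fix $\xi\in(0,1/4)$, and split the unread indices into

$$J=\{i\notin U:\tau_i^2\le2\xi L\},\qquad E=\{i\notin U:\tau_i^2>2\xi L\}.$$

For every fixed $\eta>0$ we have

$$|J|\le me^{2\xi L},\qquad \sum_ie^{-(1-2\xi)\tau_i^2/2}\le me^{4\xi L},\qquad \sum_{i\in E}e^{-(1+2\eta)\tau_i^2/2}=o(m).\tag{8}$$

To see this, recall that $Q(s)\ge c_\alpha e^{-(1+\alpha)s^2/2}$ for all $s\ge0$ and $\alpha>0$. The first bound follows from $|J|\,Q(\sqrt{2\xi L})\le B$. By Hölder's inequality, the first sum is at most a constant times

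$$\sum_iQ(\tau_i)^{1-3\xi}\le B^{1-3\xi}n^{3\xi}.$$

The last sum is at most $c_\eta^{-1}e^{-\eta\xi L}B$.

For $V\subseteq E$, let $v_V$ maximize $D(z)$ subject to

$$\|z\|\le\rho,\qquad|a_i^Tz|\le w_i\quad(i\in U\cup J\cup V),$$

and put $u_V=v_V/\|v_V\|$. This vector depends only on $\mathcal R_{t-1}$ and $A_{J\cup V}$. The next result shows that the ball can stand in for almost all the constraints.

**Proposition 2.** *Fix $\beta>0$. W.o.p. there is a set $V\subseteq E$ with $|V|\le\xi m/L$ and $\|u-u_V\|\le\beta$.*

*Proof.* Put

$$\eta=\frac{\beta^2\sqrt\delta}4,\qquad H=\frac2{\xi\eta},\qquad j_0=\left\lfloor\frac{e^{-H}\xi m}L\right\rfloor,\qquad j_1=\left\lfloor\frac{\xi m}L\right\rfloor.$$

For $i\in E\setminus V$, define the excess

$$e_i(V)=\big(|a_i^Tv_V|/w_i-1-\eta\big)_+.$$

Fix $V$, and condition on $\mathcal R_{t-1}$ and $A_{J\cup V}$. The excesses are then independent. Since $\|v_V\|\le\rho$, Proposition A1(i) gives

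$$\Pr(e_i(V)>s)\le2\exp\big(-(1+2\eta)\tau_i^2/2-\tau_i^2s\big),\qquad s\ge0.$$

As $\xi L<\tau_i^2/2$, integration yields

$$\mathbb E\,e^{\xi Le_i(V)}\le1+2e^{-(1+2\eta)\tau_i^2/2}.$$

By (8), the product of these expectations is $e^{o(m)}$. Thus, if $|V|=j$, the sum of the excesses exceeds $2j/\xi$ with probability at most $e^{-2jL+o(m)}$. There are at most $e^{jL+o(m)}$ such sets, and $j_0L$ is at least a constant times $m$. So, w.o.p.,

$$\sum_{i\in E\setminus V}e_i(V)\le\frac{2|V|}\xi\qquad\text{whenever }j_0\le|V|\le j_1.\tag{9}$$

Assume (7) and (9). Let $x$ solve (3), and put $\mu_i=w_i|x_i|$, so that $\sum_i\mu_i=\Phi$. Arrange the $\mu_i$ with $i\in E$ in decreasing order, $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$. Since $\sum_{j=j_0}^{j_1}1/j\ge H$, some $j\in[j_0,j_1]$ satisfies $\mu_{(j)}\le\Phi/(jH)$.

Let $V$ consist of the first $j$ indices in this order. Then

$$x^TA^Tv_V\le(1+\eta)\Phi+\frac{\Phi}{jH}\cdot\frac{2j}\xi=(1+2\eta)\Phi.$$

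By (7), $v$ is feasible for the problem defining $v_V$. Hence $\|v_V\|\ge D(v_V)\ge\Phi$. By (5),

$$\sqrt\delta\,\|v_V\|\,(1-u^Tu_V)=x^TA^Tv_V-D(v_V)\le2\eta\Phi.$$

Therefore $\|u-u_V\|^2=2(1-u^Tu_V)\le4\eta/\sqrt\delta=\beta^2$. ∎

## 4. The lower bound

We can now limit the progress made in one round, simultaneously for all subsets of the selected columns.

**Proposition 3.** *Fix $\varepsilon>0$. W.o.p., every $T\subseteq U_r$ with $|T|\le k$ satisfies $d(T\cap U_0)\ge1/(1+\varepsilon)$ and*

$$d(T\cap U_t)\ge\frac{d(T\cap U_{t-1})}{1+|T\cap(U_t\setminus U_{t-1})|/\nu+\varepsilon},\qquad t=1,\dots,r.\tag{10}$$

*Proof.* Let $\kappa\in(0,1/2)$ be a small constant, and let $M$ be as in Proposition A2. Put

$$\xi=\frac{\kappa^2}{100K},\qquad\beta=\frac{\xi}{\sqrt M}.$$

Fix a round, and condition on $\mathcal R_{t-1}$. Consider all triples $(T',V,T'')$ with

$$T'\subseteq U,\quad V\subseteq E,\quad T''\subseteq J\cup V,\qquad|T'|,|T''|\le k,\quad|V|\le\xi m/L.$$

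By (8) and Proposition A2, there are at most $e^{o(m)}$ choices of $T'$, at most $e^{\xi m+o(m)}$ of $V$, and at most $e^{K\xi m+o(m)}$ of $T''$. So there are at most $e^{2K\xi m+o(m)}$ triples.

*Step 1: adding $T''$.* For a fixed triple, apply Proposition A3 with

$$G=A_{T''},\quad W=\operatorname{range}A_{T'},\quad Z=W+Y+\operatorname{span}(b),\quad p=\kappa m,\quad q=(1-\kappa)^2m.$$

By Proposition A1, its hypotheses fail with probability at most $e^{-\kappa^2m/8+o(m)}$. Since $2K\xi<\kappa^2/8$, w.o.p. all triples satisfy

$$d(T'\cup T'')\ge d(T')/(1+4\kappa).\tag{11}$$

The same argument, applied without conditioning to the $e^{o(m)}$ subsets of $U_0$ of size at most $k$, gives $d(T\cap U_0)\ge1/(1+4\kappa)$.

*Step 2: adding aligned columns.* Fix a triple, and condition also on $A_{J\cup V}$. Now put

$$W=\operatorname{range}A_{T'\cup T''},\qquad Z=W+Y+\operatorname{span}(b,u_V),$$

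and let $z$ be the normalized residual of Proposition A3. These objects are now fixed. The columns in $E\setminus V$ remain independent and $Y$-conditioned.

Consider sets $X\subseteq E\setminus V$ with $|X|\le k$. By Propositions A1(i) and A2, the expected number of them with $\|A_X^Tz\|^2>2|X|L+\kappa m$ is at most

$$\sum_{j\le k}e^{jL-(1-\xi)(jL+\kappa m/2)+o(m)}\le e^{K\xi m-\kappa m/4+o(m)}.\tag{12}$$

Call $X$ *aligned* if

$$\|A_X^Tu_V\|^2\ge(1-\xi)\sum_{i\in X}\tau_i^2-\xi m.$$

By Proposition A1(i), this has probability at most

$$e^{\xi m/2+o(m)}\prod_{i\in X}e^{-(1-2\xi)\tau_i^2/2}.$$

By (8), the expected number of aligned sets is therefore at most

$$e^{\xi m/2+o(m)}\sum_{j\le k}\frac{(me^{4\xi L})^j}{j!}\le e^{3K\xi m+o(m)}.$$

Alignment depends only on $\Pi_ZA_X$, which is independent of $\Pi_{Z^\perp}A_X$. Hence the expected number of aligned sets for which $\Pi_{Z^\perp}A_X$ has a singular value below $(1-\kappa)\sqrt m$ is at most

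$$e^{3K\xi m-\kappa^2m/8+o(m)}.\tag{13}$$

Since $5K\xi=\kappa^2/20$, both (12) and (13) remain exponentially small after summation over all triples. By Proposition A3, w.o.p. every triple and every aligned $X$ satisfy

$$d(T'\cup T''\cup X)\ge\frac{d(T'\cup T'')}{1+(|X|/\nu+\kappa)/(1-\kappa)^2}.\tag{14}$$

*Step 3: the selected columns are aligned.* Assume (7), (11), (14) and the conclusions of Propositions 2 and A2(ii). Take $V$ from Proposition 2, and split $T\cap U_t$ into

$$T'=T\cap U,\qquad T''=T\cap U_t\cap(J\cup V),\qquad X=T\cap U_t\cap(E\setminus V).$$

Then $X\subseteq S(w)$, so (7) gives

$$\Big(\sum_{i\in X}\tau_i^2\Big)^{1/2}\le\|A_X^Tu\|\le\|A_X^Tu_V\|+\beta\sqrt{Mm}=\|A_X^Tu_V\|+\xi\sqrt m.$$

Square this and use $(s_1+s_2)^2\le s_1^2/(1-\xi)+s_2^2/\xi$. It follows that $X$ is aligned. Since $|X|/\nu\le K$, inequalities (11) and (14) imply (10) when $\kappa$ is small enough in terms of $K$ and $\varepsilon$. ∎

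The main result follows.

**Proposition 4.** *Fix $\delta\in(0,1)$, $r\ge1$ and $\varepsilon>0$. For every method with $r$ rounds, w.o.p. every feasible point $x$ supported in $U_r$ satisfies*

$$\|x\|_0\ge\big(r(\delta^{-1/r}-1)-\varepsilon\big)\frac{m}{2\ln(n/m)}.$$

*Proof.* Take $K=\sigma_r(\delta)+1$ and $T=\operatorname{supp}x$. There is nothing to prove if $|T|>k$. Otherwise, apply Proposition 3 with accuracy $\varepsilon'$ and multiply its inequalities. The arithmetic–geometric mean inequality gives

$$\delta\ge d(T)\ge(1+\varepsilon')^{-1}\Big(1+\frac{|T|}{r\nu}+\varepsilon'\Big)^{-r}.$$

For small $\varepsilon'$, this implies the claim. ∎

**Corollary 1.** *Fix $\delta\in(0,1)$ and $\varepsilon>0$. There is $c'>0$ with the following property. Run FW-RDUS separately from at most $e^{c'm}$ admissible starts, with any penalties as in (2) chosen independently of $A$. W.o.p., every iterate after the initial point and every limit point of every run has at least $(1/\delta-1-\varepsilon)\nu$ non-zero components.*

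*If elimination is postponed by a fixed number $r$ of FW steps as in Section 2, the same holds with $(\sigma_r(\delta)-\varepsilon)\nu$, and with constants that also depend on $r$.*

*Proof.* In each run, all these points are feasible and supported in $U_r$. The constants in Proposition 4 do not depend on the method, so a union bound over the runs applies. ∎

## 5. Methods attaining the bound

For equal weights, (10) is asymptotically an equality for every small subset of the support.

**Proposition 5.** *Fix $K\ge1$ and $\varepsilon>0$. Let $S$ be the support of the solution of (3) with $w=(1,\dots,1)$. W.o.p., $|S|>K\nu$, and every $T\subseteq S$ with $|T|\le K\nu$ satisfies*

$$\left|\frac1{d(T)}-1-\frac{|T|}\nu\right|\le\varepsilon.\tag{15}$$

*The constants are uniform for $\delta$ in a compact subset of $(0,1)$.*

*Proof.* Take $r=1$ and $U_0=\emptyset$. The upper bound on $1/d(T)$ is Proposition 3. All thresholds equal a number $\tau$ with $Q(\tau)=2Le^{-L}$. Thus $\tau^2=(2+o(1))L$ and $J=\emptyset$.

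We first claim that, for each fixed $\beta'>0$, w.o.p.

$$\|u-b\|\le\beta'.\tag{16}$$

Use the parameters $\kappa,\xi,\beta$ from the proof of Proposition 3, and take $V$ from Proposition 2. By (11) with $T''=V$, we have $d(V)\ge1/(1+4\kappa)$.

The component of $b$ orthogonal to $A_V$, scaled to have norm $\rho$, is feasible for the problem defining $v_V$. Since also $D(v_V)>0$, we obtain

$$\rho\big(\sqrt{d(V)}-\sqrt\delta\big)\le D(v_V)\le\rho\big(b^Tu_V-\sqrt\delta\big).$$

So $b^Tu_V\ge(1+4\kappa)^{-1/2}$. Together with $\|u-u_V\|\le\beta$, this gives (16) for small $\kappa$.

Now choose a new small $\kappa<1/2$, and again put $\xi=\kappa^2/(100K)$. For $T\subseteq S$ with $|T|\le k$, inequalities (7) and (16) give

$$\|A_T^Tb\|\ge\tau\sqrt{|T|}-\beta'\sqrt{Mm}.$$

If $\beta'$ is small enough, it follows that

$$\|A_T^Tb\|^2\ge2|T|L-\xi m.\tag{17}$$

Among all subsets of $\{1,\dots,n\}$ of size at most $k$, the expected number satisfying (17) is at most $e^{K\xi m+o(m)}$, by Propositions A1(i) and A2. The matrix $\Pi_{b^\perp}A_T$ is independent of $A_T^Tb$. So, w.o.p., its singular values lie in $[(1-\kappa)\sqrt m,(1+\kappa)\sqrt m]$ for all these sets. For each of them,

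$$d(T)\le\min_y\big\{(1-b^TA_Ty)^2+(1+\kappa)^2m\|y\|^2\big\}=\Big(1+\frac{\|A_T^Tb\|^2}{(1+\kappa)^2m}\Big)^{-1}.$$

With (17), this proves (15) for small $\kappa$.

Finally, suppose that $|S|\le k$, and let $x$ be the solution. By (5) and (16), $\|\Pi_{b^\perp}Ax\|\le\beta'$. The singular value bound for $T=S$ gives $\|x\|\le2\beta'/\sqrt m$. Then

$$1-\sqrt\delta\le\|Ax\|\le2\beta'\sqrt M,$$

which is false for small $\beta'$. All constants depended on $\delta$ only through lower bounds on $\delta$ and $1-\sqrt\delta$. ∎

**Corollary 2.** *Fix $\delta\in(0,1)$ and $\varepsilon>0$. Run at least one iteration of FW-RDUS from a start with equal components $y_i^0>0$, using any penalty as in (2). Then delete indices from the support, in any order, for as long as $d(T)\le\delta$ can be maintained. W.o.p. the final set satisfies*

$$\big||T|/\nu-(1/\delta-1)\big|\le\varepsilon.$$

*Proof.* The final set is an inclusion-minimal subset of $S$ with $d(T)\le\delta$. Apply (15) with accuracy $\varepsilon/2$ and $K>1/\delta+\varepsilon$. No subset of $S$ with fewer than $(1/\delta-1-\varepsilon)\nu$ elements is feasible. Every subset with $\lceil(1/\delta-1+\varepsilon/2)\nu\rceil$ elements is feasible. ∎

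**Proposition 6.** *Fix $\delta\in(0,1)$, $r\ge1$ and $\varepsilon>0$. Some method with $r$ rounds returns, w.o.p., a feasible point with at most $(\sigma_r(\delta)+\varepsilon)\nu$ non-zero components.*

*Proof.* Take disjoint groups $N_1,\dots,N_r$ of $\lfloor n/r\rfloor$ indices. For a small constant $\varepsilon'>0$, put

$$j=\lceil(\delta^{-1/r}-1+2\varepsilon')\nu\rceil.$$

We first describe an ideal procedure. At stage $t$, let $W$ be the span of the columns chosen so far, and put $d_{t-1}=\operatorname{dist}^2(b,W)$. Solve

$$\min_y\|y\|_1\quad\text{s.t.}\quad\|\Pi_{W^\perp}(A_{N_t}y-b)\|^2\le\delta,\tag{18}$$

and choose the first $j$ indices in the support of the solution.

The matrix $A_{N_t}$ is independent of $W$. After normalization, (18) is therefore the problem of Proposition 5, with dimension $m-o(m)$, tolerance $\delta/d_{t-1}$ and unit $(1+o(1))\nu$. By induction, w.o.p. the support has at least $j$ elements and

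$$\delta^{-1/r}\le d_{t-1}/d_t\le\delta^{-1/r}+4\varepsilon'.$$

The induction is valid because each tolerance lies between $\delta$ and $\delta(\delta^{-1/r}+4\varepsilon')^{r-1}$, which is less than $1$ for small $\varepsilon'$. Hence $d_r\le\delta$, using $rj\le(\sigma_r(\delta)+\varepsilon)\nu$ columns.

It remains to realize this procedure with positive finite weights. In round $t$, give weight $\theta$ to the columns chosen so far, weight $1$ to $N_t$, and weight $1/\theta$ to all other columns.

Fix $A$ and let $\theta\downarrow0$. Compare a solution of (3) with the solution of (18), completed by least squares on the chosen columns. The comparison shows that the components of weight $1/\theta$ tend to zero, and that the upper limit of $\|x_{N_t}\|_1$ is at most the value of (18). Consequently $x_{N_t}$ converges to the almost surely unique solution of (18).

For small $\theta$, the set $S(w^t)$ thus contains the support of that solution. The method can then recover it by solving (18) on $N_t\cap U_t$. We can choose $\theta$ independently of $A$, and so small that this reproduces all successful stages of the ideal procedure except on an event of probability $e^{-m}$. ∎

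For completeness, we derive the optimal value in our regime.

**Proposition 7.** *Fix $\delta\in(0,1)$ and $\varepsilon>0$. W.o.p. the optimal value of (1) is within $\varepsilon\nu$ of $\ln(1/\delta)\nu$.*

*Proof.* The upper bound follows from Proposition 6, since $\sigma_r(\delta)\to\ln(1/\delta)$ as $r\to\infty$.

For the lower bound, assume $\varepsilon<\ln(1/\delta)$ and put $j=\lfloor(\ln(1/\delta)-\varepsilon)\nu\rfloor$. For a fixed set of size $j$, the variable $d(T)$ has law $\mathrm{Beta}((m-j)/2,\,j/2)$. Since $j=o(m)$, Stirling's formula gives $\Pr(d(T)\le\delta)\le\delta^{m/2}e^{o(m)}$. There are at most $e^{jL+o(m)}$ such sets. So some set of size at most $j$ is feasible with probability at most $e^{-\varepsilon m/2+o(m)}$. ∎

## 6. Comments on the bounds

By Propositions 4, 6 and 7, the best asymptotic approximation ratio with $r$ rounds is

$$\frac{\sigma_r(\delta)}{\ln(1/\delta)}=\frac{e^s-1}{s},\qquad s=\frac{\ln(1/\delta)}r.$$

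As $\delta$ decreases, the number of rounds that is necessary and sufficient for a prescribed ratio greater than one is thus of order $\ln(1/\delta)$.

Table 1. Best asymptotic ratio to the optimum, computed from the formula above.

| $\delta$ | $r=1$ | $r=2$ | $r=4$ | $r=10$ |
|---|---|---|---|---|
| 0.5 | 1.44 | 1.20 | 1.09 | 1.04 |
| 0.1 | 3.91 | 1.88 | 1.35 | 1.12 |
| 0.01 | 21.50 | 3.91 | 1.88 | 1.27 |

The results have the following limits.

- The constant $L_0$ is not explicit. We make no quantitative claim for the ratio $n/m=5$ used in the random tests of [11], or for signals planted in the dictionary.
- The lower bound applies to FW-RDUS as it stands. The matching upper bound for $r=1$ includes a final deletion step. For $r\ge2$, it uses specially chosen weights rather than a fixed penalty.
- Restarts are separate runs. Pooling the columns found in $r$ runs is a method with $r$ rounds, provided the runs share the initial set $U_0$.

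## 7. Conclusions and future work

On highly overcomplete Gaussian dictionaries, elimination followed by pruning improves on $\ell_1$ minimization by an unbounded factor. Eliminating variables after the first subproblem nevertheless loses an asymptotic factor $(1/\delta-1)/\ln(1/\delta)$ against the optimum. No penalty and no subexponential number of admissible starts removes this loss. Postponing elimination, with suitable weights, reduces it at exactly the rate given by $\sigma_r$.

It remains open whether a fixed separable penalty attains $\sigma_r$ for $r\ge2$, and what the trade-off is for moderate values of $n/m$.

## Appendix: Gaussian and geometric estimates

We use two published facts.

- If $\gamma_m$ is standard Gaussian measure and $C$ is convex and symmetric about the origin, then $\gamma_m(C-z)\le\gamma_m(C)$ for every $z$ [2].
- For $\ell\ge j$ and $s>0$, the singular values of an $\ell\times j$ standard Gaussian matrix lie in $[\sqrt\ell-\sqrt j-s,\ \sqrt\ell+\sqrt j+s]$ with probability at least $1-2e^{-s^2/2}$ [6].

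A random vector is *$Y$-conditioned* if it is standard Gaussian conditioned on a finite intersection $C$ of open slabs, symmetric about the origin, whose normals lie in the subspace $Y$. The empty intersection gives a standard Gaussian vector.

**Proposition A1.** *Let $G$ have $j\le k$ independent $Y$-conditioned columns, and fix $\xi,\kappa\in(0,1)$.*

(i) *If $\|z\|\le1$, each column $g$ satisfies $\Pr(|g^Tz|>s)\le2e^{-s^2/2}$ for $s\ge0$. Moreover, for every real $p$,*

$$\Pr(\|G^Tz\|^2\ge p)\le\xi^{-j/2}e^{-(1-\xi)p/2}=e^{-(1-\xi)p/2+o(m)}.$$

(ii) *If $Z\supseteq Y$ is a subspace of dimension at most $2k+r+2$, then $\Pi_{Z^\perp}G$ is independent of $\Pi_ZG$. For large $L$ and $m/L$, its singular values lie in $[(1-\kappa)\sqrt m,(1+\kappa)\sqrt m]$ with probability at least $1-2e^{-\kappa^2m/8}$.*

*Proof.* For every vector $z$,

$$\mathbb E\,e^{z^Tg}=e^{\|z\|^2/2}\,\frac{\gamma_m(C-z)}{\gamma_m(C)}\le e^{\|z\|^2/2}.$$

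This gives the first tail bound. Now let $\|z\|\le1$, replace $z$ by $\sqrt{1-\xi}\,\zeta z$ with $\zeta\sim N(0,1)$, and average over $\zeta$. We obtain $\mathbb E\,e^{(1-\xi)(g^Tz)^2/2}\le\xi^{-1/2}$. Independence and Markov's inequality give the second bound.

For (ii), the conditioning involves only $\Pi_YG$. So $\Pi_{Z^\perp}G$ is an independent standard Gaussian matrix on a space of dimension $m-o(m)$. Apply the singular value bound with $s=\kappa\sqrt m/2$. ∎

**Proposition A2.** (i) *Let $j\le k$ and $N\ge m$. Both $N^j/j!$ and the number of subsets of size at most $j$ of an $N$-element set are at most $\exp(j\ln(N/m)+o(m))$.*

(ii) *With $M=(2+\sqrt{2K})^2$, w.o.p. $\|A_T\|^2\le Mm$ for all $T$ with $|T|\le k$.*

*Proof.* For $j\ge1$, both quantities in (i) are at most $(eN/j)^j$, and $j\ln(em/j)\le k\ln(em/k)=o(m)$. For (ii), apply the singular value bound with $s=\sqrt{2Km}$ to each of the at most $e^{Km/2+o(m)}$ sets. ∎

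**Proposition A3.** *Let $W\subseteq Z$ be subspaces with $b\in Z$. Put $b'=\Pi_{W^\perp}b$ and $z=b'/\|b'\|$, with $z=0$ if $b'=0$. Suppose that $\|G^Tz\|^2\le p$ and that $\|\Pi_{Z^\perp}Gy\|^2\ge q\|y\|^2$ for all $y$, where $q>0$. Then*

$$\operatorname{dist}^2(b,W+\operatorname{range}G)\ge\frac{\operatorname{dist}^2(b,W)}{1+p/q}.$$

*Proof.* The vector $z$ lies in $Z$ and is orthogonal to $W$. Projecting onto $z$ and onto $Z^\perp$ gives

$$\operatorname{dist}^2(b-Gy,W)\ge\big(\|b'\|-\sqrt p\,\|y\|\big)_+^2+q\|y\|^2.$$

The minimum of the right-hand side over $\|y\|$ is $\|b'\|^2q/(p+q)$. ∎
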